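# One Weight Suffices: A Short Proof of Cluster Separation under Batch Normalization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Batch normalization (BN) places the hyperplane of each neuron through the mini-batch mean. Riedi, Balestriero and Baraniuk proved that such a hyperplane, oriented at random, is likely to separate two tight clusters. Their proof estimates the angles subtended by pairs of data points. We give a proof of a few lines that uses neither angles nor pairs. Once all weights but one are fixed, separation can fail only if the remaining weight falls into a short interval. This yields the full theorem, with a smaller constant and under a weaker hypothesis. The same interval also reveals the optimal dependence on the cluster size.

**Keywords:** Batch normalization, random hyperplanes, cluster separation, Gaussian weights

## 1. Introduction

Batch normalization (Ioffe and Szegedy, 2015) standardizes the pre-activations of a deep network over a mini-batch. Besides affecting optimization, it moves the boundaries of the network's linear regions towards the data (Balestriero and Baraniuk, 2022; Qi et al., 2026). Indeed, without the learned shift and gain, a BN neuron with weight vector $w\in\mathbb R^D$ and scale $b>0$ computes

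$$h(z)=\frac{w^\top(z-g)}{b},\tag{1}$$

where $g$ is the mean of the mini-batch. Its hyperplane $\{h=0\}$ thus contains $g$ for every $w$.

Riedi et al. ask what this achieves at initialization, when $w$ is Gaussian. They consider two clusters $U$ and $V$ of $K$ points each. The points lie within distance $\delta$ of their respective centers, which are $2r$ apart and have midpoint $g$. Their main theorem (Theorem 2 there) states that, for $r/\delta-1\ge1$, the hyperplane fails to separate the clusters, or their convex hulls, with probability

$$P[U\not\parallel V]\le\frac2\pi\cdot\frac{2K-1}{r/\delta-1}.\tag{2}$$

Their proof, the only earlier one we know, has four steps. It expresses the probability of separating two points as an angle. It optimizes that angle over a circle, in two cases, using the inscribed angle theorem. It covers the failure event by $2K-1$ events of two kinds, concerning pairs across and within clusters. Finally, it estimates midpoints, half distances and arctangents for each kind of pair.

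**Main result: Separation from a single weight.** We replace these steps by one factorization of $w^\top z$. It shows that each data point changes sides at one threshold value of the weight along the axis joining the centers. Failure requires this weight to lie between the smallest and the largest threshold, which is unlikely because its density is bounded. We obtain (2) with $K$ in place of $2K-1$, for all $r>\delta$ (Theorem 1). For completeness, we also derive the companion estimate of Riedi et al. for two balls (Theorem 2).

**Bonus result: Dependence on the cluster size.** In Appendix A, a standard bound on Gaussian maxima reduces the factor $K$ to order $\sqrt{\ln K}$, and an example shows that this order is optimal. The proof of (2) does not use the appendix.

Our tools have precedents. Conditioning on all but one Gaussian coordinate and bounding the remaining density is routine in smoothed analysis (e.g., Sankar et al., 2006). Ghoshal and Louis (2023) split correlated Gaussians into a common part and independent remainders to analyze a rounding scheme. Geometrically, our thresholds come from a radial projection, which Bezdek and Schneider (2011) use to write the measure of the hyperplanes meeting a spherical convex body as a weighted mean width. Separation by hyperplanes with random offsets is studied by Dirksen et al. (2022), Schavemaker (2025), and Liu and Yang (2026). Our proofs invoke no result from these works.

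## 2. Background: One Gaussian Variable

Throughout, $Z$ is a standard Gaussian variable and $|I|$ is the length of an interval $I$.

**Two facts.**

(A) If $I$ is a random interval independent of $Z$, then $P[Z\in I]\le E|I|/\sqrt{2\pi}$.

(B) A centered Gaussian variable $T$ with standard deviation $\sigma\geq 0$ has $E|T|=\sigma\sqrt{2/\pi}$.

**Why they hold.** For (A), condition on $I$ and note that the density of $Z$ never exceeds $1/\sqrt{2\pi}$. Fact (B) follows from $\int_0^\infty xe^{-x^2/2}\,dx=1$.

## 3. Single Neuron: Separation by Thresholds

Fix distinct centers $u,v\in\mathbb R^D$, and let $r=\|u-v\|/2$ and $\delta>0$. As in Riedi et al., the hyperplane passes through $g=(u+v)/2$, which is the mini-batch mean when $u$ and $v$ are the means of two equally large clusters. The entries $w[j]$ of $w$ are i.i.d. centered Gaussians. We write $U\parallel V$ if $h$ is strictly positive on one of the sets $U,V$ and strictly negative on the other, and $U\not\parallel V$ otherwise.

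Only the sign of $h$ matters, and the law of $w$ is invariant under orthogonal maps. We may therefore assume that

$$g=0,\qquad u=-v=re_1,\qquad h(z)=w^\top z,$$

and that the weights have variance one. For any vector $x$, let $x'$ denote $x$ with its first coordinate $x[1]$ removed.

**Separating two finite clusters.** Let $U$ consist of $K$ points within distance $\delta$ of $u$, and $V$ of $K$ points within distance $\delta$ of $v$.

**Theorem 1 [Two clusters]** *If $\kappa:=r/\delta-1>0$, then*

$$P[U\not\parallel V]\le\frac2\pi\cdot\frac{K}{r/\delta-1}.\tag{3}$$

*The same holds for the convex hulls of $U$ and $V$. In particular, (2) holds, since $K\le 2K-1$.*

**Proof** Every $z\in U\cup V$ has $\|z'\|\le\delta$ and $|z[1]|\ge r-\delta$, with $z[1]$ positive on $U$ and negative on $V$. Write

$$w^\top z=z[1]\,\big(w[1]-T_z\big),\qquad T_z:=-\frac{w'^\top z'}{z[1]}.\tag{4}$$

The thresholds $T_z$ depend only on $w'$, which is independent of $w[1]$. Each is a centered Gaussian with standard deviation $\|z'\|/|z[1]|\le1/\kappa$.

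If $w[1]$ lies above all thresholds or below all of them, then (4) shows that $U\parallel V$. Failure thus forces $w[1]$ into the interval $I=[\min_zT_z,\ \max_zT_z]$, whose length is at most $\sum_z|T_z|$. By (A) and (B),

$$P[U\not\parallel V]\ \le\ \frac{E|I|}{\sqrt{2\pi}}\ \le\ \frac{2K}{\sqrt{2\pi}}\cdot\frac{\sqrt{2/\pi}}{\kappa}\ =\ \frac{2K}{\pi\kappa}.\tag{5}$$

Open half-spaces are convex, so passing to convex hulls does not change the event. ■

This completes the proof of the main theorem. The remaining results are supplements.

**Separating two solid balls.** Theorem 3 of Riedi et al. treats balls instead of finite sets. We follow their reduction to a chi-squared variable, with the Cauchy–Schwarz inequality in place of their spherical cap construction. An exact formula in terms of the incomplete beta function is given by Schavemaker (2025, Theorem IV). Put $Q(x)=P[|Z|>x]$.

**Theorem 2 [Two balls]** *Let $U$ and $V$ be the closed balls of radius $\delta\le r$ about $u$ and $v$ in a $2K$-dimensional affine subspace containing both centers. For $0<\varepsilon<1$ set*

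$$n=2K-1,\qquad s=\frac{\delta\sqrt n}{\sqrt{r^2-\delta^2}},\qquad\theta=2\exp\Big[-\frac n2\Big(\frac{\varepsilon^2}2-\frac{\varepsilon^3}3\Big)\Big],$$

*with $s=\infty$ if $\delta=r$. Then*

$$(1-\theta)\,Q\big(s\sqrt{1+\varepsilon}\big)\le P[U\parallel V]\le Q\big(s\sqrt{1-\varepsilon}\big)+\theta.\tag{6}$$

**Proof** Only the projection of $w$ onto the subspace matters, so take $D=2K$. By Cauchy–Schwarz, the values of $w^\top z$ on $U=-V$ fill the interval with endpoints $rw[1]\pm\delta\|w\|$. Separation therefore means $r|w[1]|>\delta\|w\|$. For $\delta=r$ this never happens, and (6) holds. For $\delta<r$, squaring and conditioning on $Y=\|w'\|^2$ gives

$$P[U\parallel V]=E\,Q\big(s\sqrt{Y/n}\big).\tag{7}$$

Since $Q$ is decreasing with values in $[0,1]$, it remains to show that $P[|Y/n-1|\ge\varepsilon]\le\theta$.

This is the usual Chernoff estimate (cf. Dasgupta and Gupta, 2003). We have $Ee^{\lambda Y}=(1-2\lambda)^{-n/2}$ for $\lambda<1/2$. For $x=\pm\varepsilon$, Markov's inequality with $\lambda=x/(2+2x)$ bounds the corresponding tail by $\exp[\frac n2(\ln(1+x)-x)]$. This is at most $\theta/2$, because $\ln(1+x)\le x-x^2/2+x^3/3$ for $x>-1$. ■

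Our $s$ and $\theta$ equal the quantities $s_{2K}$ and $\theta_{2K}$ of Riedi et al. They describe their balls as $K$-dimensional, but their proof uses the rotational symmetry of full balls in $2K$ dimensions, and we have stated the result accordingly. The lower bound passes to subsets, and hence to their $K$-dimensional balls. The upper bound does not. To see this, place both balls in one $K$-dimensional subspace and let $K\to\infty$ with $(\delta/r)\sqrt{2K}\to t\in(0,\infty)$. Then (7), with $n=K-1$, tends to $Q(t/\sqrt2)$. For $\varepsilon<1/2$ this exceeds the limit $Q(t\sqrt{1-\varepsilon})$ of the upper bound in (6).

## 4. Conclusions

The separation theorem for BN reduces to a statement about one Gaussian weight. **One threshold per point.** Centering puts the clusters on opposite sides of the origin, so the neuron separates them whenever the weight along their axis lies beyond all thresholds. **One short interval.** For tight clusters the thresholds are close to zero, and an independent Gaussian weight rarely lands among them.

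## References

R. Balestriero and R. G. Baraniuk. Batch normalization explained. *arXiv:2209.14778*, 2022.

K. Bezdek and R. Schneider. Covering large balls with convex sets in spherical space. *arXiv:1110.4316*, 2011.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 22(1):60–65, 2003.

S. Dirksen, M. Genzel, L. Jacques, and A. Stollenwerk. The separation capacity of random neural networks. *Journal of Machine Learning Research*, 23, 2022.

S. Ghoshal and A. Louis. New approximation bounds for small-set vertex expansion. *arXiv:2311.17001*, 2023.

S. Ioffe and C. Szegedy. Batch normalization: Accelerating deep network training by reducing internal covariate shift. *arXiv:1502.03167*, 2015.

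Y. Liu and J. Yang. Two-layer random ReLU networks can separate disjoint classes. *arXiv:2611.04211*, 2026.

X. Qi, Y. Wei, F. Yu, F. Shen, V. Murino, and C. Beyan. Training-time batch normalization reshapes local partition geometry in piecewise-affine networks. *arXiv:2605.04946*, 2026.

R. Riedi, R. Balestriero, and R. Baraniuk. The provable unsupervised learning rule known as batch normalization. Manuscript.

A. Sankar, D. A. Spielman, and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM Journal on Matrix Analysis and Applications*, 28(2):446–476, 2006.

O. Schavemaker. Separating balls with partly random hyperplanes with a view to partly random neural networks. *arXiv:2505.10470*, 2025.

## Appendix A. Optimal Dependence on the Cluster Size

For large $K$, bounding $|I|$ by a sum is wasteful. We use instead the standard argument for Gaussian maxima (Boucheron et al., 2013, Section 2.5).

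**Theorem 3 [Large clusters]** *In the setting of Theorem 1,*

$$P[U\not\parallel V]\le\frac2\kappa\sqrt{\frac{\ln(2K)}\pi}.\tag{8}$$

*Conversely, for even $K$ and $D\ge K/2+1$, there are such clusters, with means $u$ and $v$, for which*

$$P[U\not\parallel V]\ge\frac18\,P\Big[|Z|\le\frac\delta r\sqrt{\ln K}\Big].\tag{9}$$

Hence, for $r\ge2\delta$ and these $K$ and $D$, the worst-case failure probability is $\min\{1,(\delta/r)\sqrt{\ln K}\}$ up to absolute constant factors.

**Proof** Let $M=\max_zT_z$. Replacing $w'$ by $-w'$ shows that $E|I|=2EM$. For $\lambda>0$, Jensen's inequality gives

$$e^{\lambda EM}\le\sum_zEe^{\lambda T_z}\le2K\,e^{\lambda^2/(2\kappa^2)}.$$

Choosing $\lambda=\kappa\sqrt{2\ln(2K)}$ yields $EM\le\sqrt{2\ln(2K)}/\kappa$. The first inequality in (5) now gives (8).

For (9), take $U=\{re_1\pm\delta e_j:2\le j\le K/2+1\}$ and $V=-U$. Separation fails exactly when $r|w[1]|\le\delta N$, where $N=\max_{2\le j\le K/2+1}|w[j]|$. Put $x=\sqrt{\ln K}$. Integrating the Gaussian density over $[x,x+1]$ and using $(x+1)^2/2\le x^2+1$, we find

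$$Q(x)\ge\frac{2e^{-x^2-1}}{\sqrt{2\pi}}\ge\frac2{7K}.$$

Therefore $P[N>x]=1-(1-Q(x))^{K/2}\ge1-e^{-1/7}\ge1/8$. Since $N$ is independent of $w[1]$, (9) follows. ■
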